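# An Exact Adaptive Composition Theorem for Maximal Leakage for All Finite Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secret $X$ on a finite alphabet is observed in $n$ stages. The channel used at stage $i$ may depend on the earlier observations, and its maximal leakage is at most $\ell_i$. Issa and Wagner found the largest possible value of $\mathscr L(X\to Y^n)$ for binary $X$. We find it for every alphabet size and every budget sequence: it equals $\sum_i\ell_i$ plus the logarithm of the survival probability of an explicit integer-valued Markov chain. One mechanism attains this value and, once the symbols are sorted by prior probability, also maximizes the probability of finding $X$ in $k$ guesses for every $k$. Unlike in the binary case, adaptivity can help. We show that non-adaptive mechanisms retain a fraction $1-k^ke^{-k}/k!$ of the $k$-guess success probability, so adaptivity adds at most $\log\frac{e}{e-1}$ to the worst-case leakage. Given a public random seed, they can also reproduce the output of any adaptive mechanism with probability above $1/2$. These constants are the best that hold over all alphabets and budget sequences.**

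***Index Terms*—composition, adaptivity, maximal leakage, guessing, Chernoff information**

## I. Introduction

An adversary who can probe a system repeatedly may choose each probe in the light of earlier answers. An adaptive composition theorem turns a limit on what each probe reveals into a limit on what the whole transcript reveals. We study this question for maximal leakage [1], [2]. For finite alphabets and a secret $X$ of full support, it is

$$\mathscr L(X\to Y)=\log\sum_{y}\max_{x}P_{Y|X}(y|x).\tag{1}$$

For differential privacy, the worst adaptive composition is attained by a non-adaptive mechanism [3], although this fails for the narrower class of exponential mechanisms [4]. For maximal leakage, per-stage budgets $\ell_1,\dots,\ell_n$ give the additive bound $\sum_i\ell_i$ [1], [5], which ignores the size of the alphabet. Wu *et al.* [6] found the rate at which the leakage of conditionally i.i.d. observations saturates. The closest work to ours is that of Issa and Wagner [7]. For binary $X$ and $\ell_i\le\log2$, they proved the tight bound

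$$\mathscr L(X\to Y^n)\le\log\Big(2-\prod_{i=1}^n(2-e^{\ell_i})\Big)\tag{2}$$

by showing that every feasible mechanism is a degraded version of a product of binary erasure channels (BECs). For larger alphabets, Makur and Singh [8] improved the additive bound in Bayesian networks, under a condition on the channels. Their correction term vanishes when the new observation has direct access to $X$, as it does here.

We solve the problem for every finite alphabet. The theorem of [7] provides a formula, the optimality of a non-adaptive mechanism, and a coupling, and we find the general form of each. Theorem 1 gives the exact worst-case leakage, together with the exact worst-case guessing probability for every prior and number of guesses. Theorem 2 shows that non-adaptive mechanisms come within $\log\frac e{e-1}$ of the worst-case leakage. Theorem 3 shows that, with a public seed, the coupling can be made to succeed with probability above $1/2$. Neither universal constant can be improved. Finally, for an $M$-ary secret and equal budgets $0<\ell<\log 2$, we show that non-adaptive mechanisms attain the worst-case leakage for all $n$ exactly when $e^\ell\le M/(M-1)$.

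## II. Main Result

*Notation:* Input and output alphabets are finite, logarithms are natural, and $[m]=\{1,\dots,m\}$. Unless stated otherwise, $\mathcal X=[M]$. For a channel $W$, we write $\mathscr L(W)$ for the right side of (1). Given $\vec\ell\in[0,\infty)^n$, we call $c_i=e^{\ell_i}$ the *factors* and put $C=\prod_ic_i$. The best probability of finding $X$ in $k$ guesses is

$$\mathsf G_k(X|Y)=\sum_y\max_{|A|\le k}\sum_{x\in A}P_{XY}(x,y).$$

For uniform $X$, we have $\mathscr L(X\to Y)=\log(M\,\mathsf G_1(X|Y))$.

**Definition 1** ([7])**.** *An $\vec\ell$-leakage adaptive mechanism ($\vec\ell$-LAM) is a channel*

$$P_{Y^n|X}(y^n|x)=\prod_{i=1}^nW_i(y_i|x,y^{i-1})$$

*with $\mathscr L(W_i(\cdot|\cdot,y^{i-1}))\le\ell_i$ for all $i$ and $y^{i-1}$. It is* non-adaptive *if no $W_i$ depends on $y^{i-1}$.*

**Definition 2** (Rounding Chain)**.** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$. Starting from an integer $N_0\ge0$, set $N_i=\lfloor N_{i-1}/c_i+U_i\rfloor$, and define*

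$$V_k(m)=C\,\mathbb E\big[\min\{k,N_n\}\,\big|\,N_0=m\big].\tag{3}$$

Each step of the chain divides by $c_i$ and rounds to a neighboring integer without bias.

The extremal mechanism keeps a list of candidates for $X$ and thins it at every stage. For $c\ge1$, a list $A=\{x_0<\dots<x_{s-1}\}$, and $\theta\in[0,c)$, let

$$A_\theta=\{x_{\lfloor\theta+jc\rfloor}:\ j\in\mathbb Z_{\ge0},\ \theta+jc<s\}.$$

Let $w_A(S)$ be the Lebesgue measure of $\{\theta\in[0,c):A_\theta=S\}$.

**Definition 3** (Sieve)**.** *The* sieve *outputs nonempty sets $Z_1,\dots,Z_n$, starting from $Z_0=\mathcal X$. If $Z_{i-1}=A$, it takes $c=c_i$ and uses the channel*

$$W_i(S|x)=w_A(S)\mathbf 1\{x\in S\},\qquad x\in A.\tag{4}$$

*Inputs outside $A$, which cannot occur, are assigned the row of $x_0$.*

The sets $A_\theta$ are systematic samples in the sense of Madow [9]. The idea of shrinking a list by a fractional factor using feedback goes back to Shannon's zero-error scheme [10].

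**Theorem 1.** *Let $M,n\ge1$ and $\vec\ell\in[0,\infty)^n$. Label the symbols so that the prior satisfies $p_1\ge\dots\ge p_M$, and put $p_{M+1}=0$. The sieve is an $\vec\ell$-LAM, and for every $\vec\ell$-LAM $P_{Y^n|X}$ and every integer $k\ge1$,*

$$\mathsf G_k(X|Y^n)\le\mathsf G_k(X|Z^n)=\sum_{m=1}^M(p_m-p_{m+1})V_k(m).\tag{5}$$

*Consequently, if $X$ has full support,*

$$\begin{aligned}\mathscr L(X\to Y^n)&\le\mathscr L(X\to Z^n)=\log V_1(M)\\&=\sum_{i=1}^n\ell_i+\log\Pr(N_n\ge1\mid N_0=M).\end{aligned}\tag{6}$$

The recursion in the proof evaluates these bounds in $O(nM)$ arithmetic operations. For $n=k=1$, the value in (5) was found by Saeidian *et al.* [11, Theorem 6].

The order of the budgets now matters. For $M=3$, the factors $(3/2,2)$ give $V_1(3)=3$, while $(2,3/2)$ give $V_1(3)=5/2$.

**Corollary 1.** *Let $M\ge2$.*

1. *The additive bound $\sum_i\ell_i$ is attainable if and only if $M\ge\lceil c_1\lceil c_2\cdots\lceil c_n\rceil\cdots\rceil\rceil$.*
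2. *Full disclosure, $\mathscr L(X\to Y^n)=\log M$, is attainable if and only if $M\le\lfloor c_1\lfloor c_2\cdots\lfloor c_n\rfloor\cdots\rfloor\rfloor$.*
3. *If $c_i\le M/(M-1)$ for all $i$, then a non-adaptive mechanism attains (6), and*

$$V_1(M)=\sum_{j=1}^M(-1)^{j-1}\binom Mj\prod_{i=1}^n\big(1-(j-1)(c_i-1)\big).\tag{7}$$

For $M=2$ and $c_i\le2$, equation (7) gives (2). The sieve then applies $\mathrm{BEC}(2-c_i)$ until the first unerased output. By symmetry, it maximizes $\mathsf G_1$ for every prior, which for binary inputs is equivalent to degradation [12]. Theorem 1 therefore contains the whole theorem of [7].

### A. Proof of Theorem 1

For $f:\mathbb Z_{\ge0}\to\mathbb R$, let $\bar f$ be its piecewise linear interpolation. With $U$ uniform on $[0,1)$, define

$$(T_cf)(m)=c\,\bar f(m/c)=c\,\mathbb E f(\lfloor m/c+U\rfloor).\tag{8}$$

Let $\mathcal F$ be the set of concave nondecreasing $f$ with $f(0)=0$. The first expression in (8) shows that $T_c$ maps $\mathcal F$ into itself.

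For $f\in\mathcal F$ and a vector $v\ge0$ with sorted entries $v_{(1)}\ge\dots\ge v_{(M)}$, put

$$\|v\|_f=\int_0^\infty f(|\{x:v(x)>t\}|)\,dt=\sum_{j=1}^M\big(f(j)-f(j-1)\big)v_{(j)}.$$

The weights in the last sum are nonnegative and nonincreasing. By the rearrangement inequality, $\|v\|_f$ is a maximum of linear functions of $v$, so it is subadditive and positively homogeneous. With $d_m=p_m-p_{m+1}$, the integral form gives

$$\|p\mathbf 1_S\|_f=\sum_md_mf(|S\cap[m]|).\tag{9}$$

Here and below, products of vectors are entrywise. Three lemmas describe the effect of one stage.

**Lemma 1.** *Let $\mathscr L(W)\le\log c$ and $A\subseteq\mathcal X$, and put $\nu_y(t)=|\{x\in A:W(y|x)>t\}|$. If $f$ is concave and $f(0)=0$, then*

$$\sum_y\int_0^\infty f(\nu_y(t))\,dt\le(T_cf)(|A|).$$

*Proof of Lemma 1:* Let $q=\lfloor|A|/c\rfloor$, and let $j\mapsto\alpha+\beta j$ agree with $f$ at $q$ and $q+1$. By concavity, this line lies above $f$. In particular $\alpha\ge f(0)=0$, and

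$$f(j)\le\alpha\mathbf 1\{j\ge1\}+\beta j\qquad\text{for all }j\ge0.$$

Substituting $j=\nu_y(t)$, integrating, and summing gives

$$\begin{aligned}\sum_y\int_0^\infty f(\nu_y(t))\,dt&\le\alpha\sum_y\max_{x\in A}W(y|x)+\beta\sum_y\sum_{x\in A}W(y|x)\\&\le\alpha c+\beta|A|=c\,\bar f(|A|/c).\qquad\blacksquare\end{aligned}$$

**Lemma 2.** *If $\mathscr L(W)\le\log c$, $f\in\mathcal F$, and $v\ge0$, then*

$$\sum_y\|v\,W(y|\cdot)\|_f\le\|v\|_{T_cf}.\tag{10}$$

*Proof of Lemma 2:* Write $v=\sum_mb_m\mathbf 1_{A_m}$. Here $A_m$ indexes the $m$ largest entries and $b_m=v_{(m)}-v_{(m+1)}$, with $v_{(M+1)}=0$. Then

$$\sum_y\|vW(y|\cdot)\|_f\overset{(a)}\le\sum_mb_m\sum_y\|\mathbf 1_{A_m}W(y|\cdot)\|_f\overset{(b)}\le\sum_mb_m(T_cf)(m)=\|v\|_{T_cf},$$

where (a) is subadditivity and (b) is Lemma 1. ∎

**Lemma 3.** *Equation (4) defines a channel with leakage at most $\log c$. For this channel and $v=p\mathbf 1_A$, equality holds in (10) for every $f\in\mathcal F$.*

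*Proof of Lemma 3:* Fix $m$ and let $r=|A\cap[m]|$. Write $r/c=q+\phi$ with $q$ an integer and $0\le\phi<1$. Since $c\ge1$, the indices $\lfloor\theta+jc\rfloor$ are distinct. Hence

$$|A_\theta\cap[m]|=|\{j\ge0:\theta+jc<r\}|=q+\mathbf 1\{\theta<c\phi\}.$$

Integrating over $\theta$ shows that, for every function $f$,

$$\sum_Sw_A(S)f(|S\cap[m]|)=(T_cf)(|A\cap[m]|).\tag{11}$$

Take $f(j)=j$, which $T_c$ fixes, and subtract the case $m=x-1$ from the case $m=x$. This gives $\sum_{S\ni x}w_A(S)=1$ for $x\in A$, so (4) is a channel. Its column maxima sum to at most $\sum_Sw_A(S)=c$.

Finally, $w_A$ is supported on subsets of $A$, so by (9) and (11) the left side of (10) equals

$$\sum_Sw_A(S)\|p\mathbf 1_S\|_f=\sum_md_m(T_cf)(|A\cap[m]|)=\|p\mathbf 1_A\|_{T_cf}.\qquad\blacksquare$$

To prove the theorem, set $f_n(j)=\min\{k,j\}$ and $f_{i-1}=T_{c_i}f_i$. All these functions lie in $\mathcal F$. By (8) and the Markov property, $f_0=V_k$. For an $\vec\ell$-LAM, define

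$$\Phi_i=\sum_{y^i}\|P_{XY^i}(\cdot,y^i)\|_{f_i}.$$

Then $\Phi_n=\mathsf G_k(X|Y^n)$ and $\Phi_0=\sum_md_mV_k(m)$. Applying Lemma 2 to each history $y^{i-1}$ gives $\Phi_i\le\Phi_{i-1}$, which proves the upper bound.

For the sieve, induction using (4) shows that $P_{XZ^i}(\cdot,z^i)$ is a nonnegative multiple of $p\mathbf 1_{z_i}$. Lemma 3 then gives $\Phi_i=\Phi_{i-1}$ for every $i$, which proves (5). Taking $k=1$ and the uniform prior gives (6), since (1) is the same for all priors of full support. ∎

### B. Proof of Corollary 1

By (6), the additive bound is attainable exactly when $N_n\ge1$ almost surely. Since $C\,\mathbb EN_n=M$, full disclosure is attainable exactly when $N_n\le1$ almost surely. The extreme values of $N_n$ arise by always taking floors or always taking ceilings, and both paths have positive probability. For integers $m$ and $r$,

$$\lfloor m/c\rfloor\ge r\iff m\ge\lceil cr\rceil,\qquad\lceil m/c\rceil\le r\iff m\le\lfloor cr\rfloor.$$

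Iterating these equivalences proves the first two claims.

If $c\le M/(M-1)$ and $1\le m\le M$, then $m-1\le m/c\le m$, so

$$(T_cf)(m)=m(c-1)f(m-1)+\big(m-c(m-1)\big)f(m).$$

Thus on $\{0,\dots,M\}$, the function $m\mapsto\binom mj$ is an eigenfunction of $T_c$ with eigenvalue $1-(j-1)(c-1)$. The identity $\min\{1,m\}=\sum_{j\ge1}(-1)^{j-1}\binom mj$ now yields (7).

To attain (7), let $W_i$ output each symbol other than $X$ with probability $c_i-1$, and an erasure otherwise. Then $\mathscr L(W_i)=\ell_i$, and for nonempty $J\subseteq\mathcal X$,

$$\sum_y\min_{x\in J}W_i(y|x)=1-(|J|-1)(c_i-1).$$

Each column of $W_i$ is constant on its support, so this quantity is multiplicative over the stages. Applying $\max_xv(x)=\sum_{J\ne\emptyset}(-1)^{|J|-1}\min_{x\in J}v(x)$ to each column of the product channel shows that its column maxima sum to (7). ∎

## III. The Advantage of Adaptivity

The exact coupling of [7] has no counterpart for $M\ge3$, even when $n=1$.

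**Remark 1.** *Let $M\ge3$, $1<c<M$, and $t=\min\{c-1,1\}$. For each $x$, consider the channel that raises a flag with probability $t$ on input $x$ and never on other inputs. Its leakage is at most $\log c$. If all $M$ of these channels are degraded versions of $W$, then each row of $W$ puts mass at least $t$ on outputs used by no other row. Hence $e^{\mathscr L(W)}\ge1+(M-1)t>c$, so no feasible channel dominates all the others.*

We therefore ask how closely non-adaptive mechanisms can approach adaptive ones. Our positive results use the *random-list mechanism*. Its output $\tilde Y_i$ is a set that contains $X$ and contains each other symbol with probability $1/c_i$, independently over symbols and stages.

Let $\mu_t$ be the law of a set containing each symbol independently with probability $t$. Stage $i$ is the channel $c_i\mu_{1/c_i}(S)\mathbf 1\{x\in S\}$, so the mechanism is a non-adaptive $\vec\ell$-LAM. Moreover,

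$$\Pr\Big(\bigcap_i\tilde Y_i=S\,\Big|\,X=x\Big)=C\mu_{1/C}(S)\mathbf 1\{x\in S\}.\tag{12}$$

Our converses use the fact that the stages of a non-adaptive mechanism can be permuted. Such a mechanism obeys Theorem 1 for *every* ordering of its factors. For integers $s>t\ge1$, consider the factor sequence

$$\mathbf c(s,t)=\Big(\frac s{s-1},\frac{s-1}{s-2},\dots,\frac{t+1}t\Big),$$

whose product is $s/t$.

**Lemma 4.** *Run the rounding chain with factors $\mathbf c(s,t)$ from $m\le s$. Its final state is distributed as the number of marked balls in a uniformly random $t$-subset of $s$ balls, of which $m$ are marked.*

*Proof:* The factor $j/(j-1)$ takes a state $b\le j$ to $b-1$ with probability $b/j$, and otherwise leaves it unchanged. Removing a uniformly random ball from $j$ balls, of which $b$ are marked, has the same effect on the number of marked balls. ∎

### A. Guessing the Secret

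Let $\gamma_k=1-k^ke^{-k}/k!$. This constant is the approximation ratio for maximum multi-coverage obtained by Barman *et al.* [13]. We borrow two facts from their analysis [13, Lemmas 2.2 and 2.3]. First, $\mathbb E\min\{k,\mathrm{Poi}(k)\}=k\gamma_k$. Second, $\mathbb Ef(\mathrm{Bin}(m,t))\ge\mathbb Ef(\mathrm{Poi}(mt))$ for concave $f$.

**Theorem 2.** *For every prior, every $k\ge1$, and every $\vec\ell$-LAM, the random-list mechanism with the same budgets satisfies*

$$\mathsf G_k(X|\tilde Y^n)\ge\gamma_k\,\mathsf G_k(X|Y^n).\tag{13}$$

*Conversely, for every $k\ge1$ and $\epsilon>0$, there are $M$ and $\vec\ell$ such that, for uniform $X$, the sieve has $\mathsf G_k=1$ and every non-adaptive $\vec\ell$-LAM has $\mathsf G_k\le\gamma_k+\epsilon$.*

*In particular, the supremum over $M$, $n$, and $\vec\ell$ of the difference between the largest adaptive and non-adaptive leakages is $\log\frac e{e-1}$.*

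*Proof:* Let $\psi(\lambda)=\mathbb E\min\{k,\mathrm{Poi}(\lambda)\}$. Its derivative $\Pr(\mathrm{Poi}(\lambda)<k)$ is positive and decreasing, and $\psi(0)=0$. Hence $\psi(\lambda)\ge\gamma_k\min\{k,\lambda\}$. Now

$$\begin{aligned}\mathsf G_k(X|\tilde Y^n)&\overset{(a)}\ge C\sum_md_m\,\mathbb E\min\{k,\mathrm{Bin}(m,1/C)\}\\&\overset{(b)}\ge\gamma_k\sum_md_m\,C\min\{k,m/C\}\\&\overset{(c)}\ge\gamma_k\sum_md_mV_k(m),\end{aligned}$$

where (a) follows from (12) and (9), (b) from the Poisson comparison and the bound on $\psi$, and (c) from Jensen's inequality in (3). Theorem 1 gives (13).

For the converse, take an integer $a\ge2$, let $M=ka^2$, and use the factors $(\mathbf c(ka^2,ka),a)$. Then $C=a^2$. Started at $M$, the chain moves deterministically to $ka$ and then to $k$. Thus $V_k(M)=M$, and the sieve has $\mathsf G_k=1$.

Now move the factor $a$ to the front. The chain first moves to $ka$. By Lemma 4, it ends at a hypergeometric variable $H$ with population $ka^2$, with $ka$ marked balls, and with $ka$ draws. By (5), every non-adaptive mechanism has

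$$\mathsf G_k\le\tfrac1k\,\mathbb E\min\{k,H\}.$$

Writing $(\cdot)_j$ for the falling factorial, we have $\mathbb E(H)_j=(ka)_j^2/(ka^2)_j\to k^j$ as $a\to\infty$. Hence $H$ converges in law to $\mathrm{Poi}(k)$, and the bound tends to $\gamma_k$.

The last claim is the case of $k=1$ and uniform $X$. ∎

### B. Coupling and General Gain Functions

A gain function [14] assigns a reward $g(j,x)\ge0$ to each action $j$ in a finite set and each secret $x$. Write $\mathsf G_g(X|Y)=\max_h\mathbb E\,g(h(Y),X)$.

A *seeded* non-adaptive $\vec\ell$-LAM draws a public random variable $R$, independent of $X$, and then runs a non-adaptive $\vec\ell$-LAM determined by $R$. It models an adversary who chooses all probes at random in advance.

**Theorem 3.** *For every $\vec\ell$-LAM $P_{Y^n|X}$, there are a seeded non-adaptive $\vec\ell$-LAM with output $\tilde Y^n$, a function $\hat Y^n$ of $(R,\tilde Y^n)$, and a coupling of the two mechanisms on the same input $X$ such that*

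$$\Pr(\hat Y^n=Y^n\mid X,Y^n)\ge\frac C{2C-1}>\frac12.\tag{14}$$

*Hence, for every prior and gain function $g$, some unseeded non-adaptive $\vec\ell$-LAM attains at least $\frac C{2C-1}\mathsf G_g(X|Y^n)$.*

*Conversely, for every $\epsilon>0$, there are an alphabet, a prior, budgets $\vec\ell$, and a $\{0,1\}$-valued $g$ such that some $\vec\ell$-LAM has $\mathsf G_g\ge1-\epsilon$, while every non-adaptive one has $\mathsf G_g\le\frac12+\epsilon$.*

Averaging over $R$ extends the converse to seeded mechanisms. So no universal constant larger than $1/2$ can hold in (14).

The coupling combines random lists with rejection sampling, a standard tool of channel simulation (see [15]). Its success probability is computed in the spirit of the Poisson matching lemma [16].

*Proof of the direct part:* Let $Q(y^n)$ be the distribution proportional to $\max_xP_{Y^n|X}(y^n|x)$. By (6), $P_{Y^n|X}(y^n|x)\le CQ(y^n)$. Let $R=(\xi_j,\tau_j)_{j\ge1}$ consist of independent variables, with $\xi_j\sim Q$ and $\tau_j$ uniform on $[0,1]$. Define

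$$J(x)=\min\{j:\ \tau_j\,C\,Q(\xi_j)\le P_{Y^n|X}(\xi_j|x)\}.$$

Then

$$\Pr(J(x)=j,\ \xi_j=y^n)=(1-1/C)^{j-1}P_{Y^n|X}(y^n|x)/C.$$

So every $J(x)$ is finite almost surely, and $Y^n:=\xi_{J(X)}$ has the required conditional law.

Given $R$, apply the random-list mechanism to $J(X)$ on the alphabet $[\max_xJ(x)]$. Applying a function to the input of a channel cannot increase its leakage, so this is a non-adaptive $\vec\ell$-LAM for $X$.

Let $\hat J=\min\bigcap_i\tilde Y_i$ and $\hat Y^n=\xi_{\hat J}$. Given $R$ and $X$, the event $\hat J=J(X)$ has probability $(1-1/C)^{J(X)-1}$. Therefore

$$\begin{aligned}\Pr(Y^n=y^n,\hat J=J(X)\mid X=x)&=\frac{P_{Y^n|X}(y^n|x)}C\sum_{j\ge1}(1-1/C)^{2(j-1)}\\&=\frac C{2C-1}P_{Y^n|X}(y^n|x),\end{aligned}$$

which proves (14). Since $g\ge0$, applying the optimal rule for $Y^n$ to $\hat Y^n$ earns the claimed gain on average over $R$. Some value of $R$ does at least as well. ∎

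### C. Proof of the Converse in Theorem 3

Fix integers $r\ge1$ and $a\ge16$, and use the factors

$$\big(\underbrace{a,\dots,a}_{r},\ \mathbf c(a^2,a),\ a\big),\qquad C=a^{r+2}.\tag{15}$$

Let $X$ be a random subset of $[K]$ containing each element independently with probability $1/C$. The adversary must name an element of $X$, so $g(j,x)=\mathbf 1\{j\in x\}$. This task is related to the universal channels of Cubitt *et al.* [17].

**Lemma 5.** *For suitable $K$, some $\vec\ell$-LAM with factors (15) has $\mathsf G_g\ge1-3/a$.*

*Proof of Lemma 5:* Let $K=Ba^{r+1}$, and split $[K]$ into $B$ blocks of size $a^{r+1}=C/a$. Let $H$ be the number of blocks that meet $X$. The first stage announces each such block with probability $\min\{(a-1)/B,1/H\}$, and otherwise reports failure. Its column maxima sum to at most $(a-1)+1=a$.

A block meets $X$ with probability at least $1-e^{-1/a}\ge1/(a+1)$. Some block is announced with probability $\mathbb E\min\{(a-1)H/B,1\}$. By the law of large numbers, the limit of this quantity as $B\to\infty$ is at least $(a-1)/(a+1)>1-3/a$.

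The remaining stages run the sieve on the position of the first element of $X$ in the announced block, taken to be $1$ if there is none. With the remaining factors, the chain moves deterministically from $a^{r+1}$ to $1$. By Theorem 1, the position is fully disclosed. ∎

The next lemma shows that independent stages gain little by aiming at more than one element of $X$.

**Lemma 6.** *Consider any $K$, any non-adaptive mechanism $\prod_iW_i$ with factors (15), and any rule $h$ with values in $[K]$. Put $\sigma_j=\max_x\Pr(h(Y^n)=j\mid X=x)$. Then*

$$\Pr(h(Y^n)\in X)\le\mathbb E\max_{j\in X}\sigma_j+(3r+1)a^{-1/5}+2^{1-r},\tag{16}$$

*where a maximum over the empty set is zero.*

*Proof of Lemma 6:* Put $\delta=a^{-1/5}$, so that $3\delta^2\le1$. Discard unused outputs, and let $Q_i(y)$ be the distribution proportional to $\max_xW_i(y|x)$. We can write

$$W_i(y|x)=c_iQ_i(y)u_i(y,x),\qquad 0\le u_i\le1.$$

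Since $\Pr(j\in X)=1/C$, every set $F$ of transcripts satisfies

$$\Pr(Y^n\in F,\ h(Y^n)\in X)=\sum_{y^n\in F}\Big(\prod_iQ_i(y_i)\Big)\mathbb E\Big[\prod_iu_i(y_i,X)\,\Big|\,h(y^n)\in X\Big].\tag{17}$$

For $i\le r$, call an output $y$ of stage $i$ *heavy* if $\mathbb Eu_i(y,X)>\delta^4$. Since $\sum_yQ_i(y)\mathbb Eu_i(y,X)=1/a=\delta^5$, the heavy outputs have $Q_i$-probability at most $\delta$. Let $L_i(y)=\emptyset$ for heavy $y$, and otherwise let

$$L_i(y)=\{j:\ \mathbb E[u_i(y,X)\mid j\in X]\ge\delta\}.$$

First, a correct answer usually lies in all these lists:

$$\Pr\big(h(Y^n)\in X,\ h(Y^n)\notin L_i(Y_i)\text{ for some }i\le r\big)\le(r+1)\delta.\tag{18}$$

Indeed, transcripts with a heavy coordinate contribute at most $r\delta$ to (17). For the other transcripts in this event, the conditional expectation in (17) is below $\delta$.

Second, we claim that $|L_i(y)|\le2\delta^3C$. Otherwise, choose $L\subseteq L_i(y)$ of size $\lfloor2\delta^3C\rfloor+1$, and put $\lambda=|L|/C$. Since $1/C\le\delta^3$, we have $2\delta^3<\lambda\le3\delta^3\le\delta$. Let $D=|X\cap L|$. Using $uD\le u+\binom D2$ for $u\in[0,1]$, and the fact that $y$ is not heavy, we obtain

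$$\delta\lambda\le\mathbb E[u_i(y,X)D]\le\delta^4+\lambda^2/2\le\delta^4+\delta\lambda/2.$$

This gives $\lambda\le2\delta^3$, a contradiction. The claim and the bound $W_i(y|x)\le aQ_i(y)$ imply, for $i\le r$,

$$\Pr(|X\cap L_i(Y_i)|\ge2)\le a\sum_yQ_i(y)\Pr(|X\cap L_i(y)|\ge2)\le a\,\frac{(2\delta^3)^2}2=2\delta.\tag{19}$$

By (18) and (19), outside an event of probability at most $(3r+1)\delta$, success implies that $X\cap L_i(Y_i)=\{h(Y^n)\}$ for all $i\le r$.

Finally, fix a nonempty $x$, and define

$$t_i(j)=\Pr(x\cap L_i(Y_i)=\{j\}\mid X=x),\qquad t(j)=\frac1r\sum_{i\le r}t_i(j).$$

Let $j^*\in x$ maximize $t$. Since $\sum_jt(j)\le1$, every $j\ne j^*$ has $t(j)\le1/2$. The stages are independent given $X=x$. By the arithmetic–geometric mean inequality, the conditional probability that all $r$ intersections equal the same singleton other than $\{j^*\}$ is

$$\sum_{j\ne j^*}\prod_{i\le r}t_i(j)\le\sum_{j\ne j^*}t(j)^r\le2^{1-r}.$$

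Every remaining success has $h(Y^n)=j^*$, an event of conditional probability at most $\max_{j\in x}\sigma_j$. Averaging over $x$ gives (16). ∎

It remains to bound $\mathbb E\max_{j\in X}\sigma_j$. Reorder (15) so that the $r+1$ factors equal to $a$ come first, followed by $\mathbf c(a^2,a)$. In the rest of this proof, $V_1$ and $(N_i)$ refer to this order.

Sort the $\sigma_j$ decreasingly, padding with zeros. Choose inputs that attain the $m$ largest of them. These inputs form a set $A$ with $|A|\le m$, so Theorem 1 on the alphabet $A$ gives

$$\sigma_{(1)}+\dots+\sigma_{(m)}\le\sum_{y^n}\max_{x\in A}P_{Y^n|X}(y^n|x)\le V_1(|A|)\le V_1(m).$$

Let $\pi_m=(1-1/C)^{m-1}/C$. For $m\le K$, this is the probability that the best-ranked element of $X$ has rank $m$. Since $\pi_m-\pi_{m+1}=\pi_m/C$, summation by parts yields

$$\mathbb E\max_{j\in X}\sigma_j=\sum_{m\ge1}\pi_m\sigma_{(m)}\le\sum_{m\ge1}\frac{\pi_m}CV_1(m)=\Pr(N_n\ge1),\tag{20}$$

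where the chain now starts from $N_0\sim\pi$. This bound does not depend on $K$.

Let $a\to\infty$ with $r$ fixed. The first $r+1$ factors are integers, so $N_{r+1}$ lies between the floor and the ceiling of $N_0/a^{r+1}$. Hence $N_{r+1}/a$ is within $1/a$ of $N_0/C$, and it converges in law to a unit exponential variable. By Lemma 4,

$$\Pr(N_n=0\mid N_{r+1}=m)=\prod_{j=0}^{a-1}\Big(1-\frac m{a^2-j}\Big)=e^{-m/a}+o(1),$$

uniformly for $m/a$ in any bounded interval. Therefore

$$\Pr(N_n\ge1)\to1-\int_0^\infty e^{-t}e^{-t}\,dt=\frac12.$$

Choose $r$ large, then $a$ large, and then $K$ as in Lemma 5. The converse follows from Lemma 5, (16), and (20). ∎

## IV. Equal Budgets and Chernoff Information

The examples that make Theorems 2 and 3 sharp use unequal budgets. We now let $c_i=c$ for all $i$, with $1<c<M$, and study how fast the leakage approaches $\log M$. Define

$$q=\lfloor M/c\rfloor,\qquad\rho=\frac{q\,(2M-c(q+1))}{M(M-1)}.$$

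For $b(j)=\binom j2$, direct calculation gives $(T_cb)(M)=\binom M2\rho$.

Let $\omega_W(x,x')=\sum_y\min\{W(y|x),W(y|x')\}$ be the overlap of two rows of $W$. If $\mathscr L(W)\le\log c$, then Lemma 1 with $f=-b$ and $A=\mathcal X$ gives

$$\binom M2^{-1}\sum_{x<x'}\omega_W(x,x')\ge\rho.\tag{21}$$

This is a form of the Dawson–Sankoff inequality [18].

### A. Repeating One Channel

The Chernoff information is $\mathscr C(P\|Q)=-\inf_{0<\lambda<1}\log\sum_yP(y)^\lambda Q(y)^{1-\lambda}$. When a channel with distinct rows is repeated independently, the leakage approaches $\log M$ with exponent equal to the least Chernoff information between two rows [6]. The next result extends [7, Corollary 1] to $M$ inputs.

**Proposition 1.** *For $1<c<M$,*

$$\max_{W:\,\mathscr L(W)\le\log c}\ \min_{x\ne x'}\mathscr C\big(W(\cdot|x)\,\|\,W(\cdot|x')\big)=-\log\rho.$$

*Proof:* Since $s^\lambda t^{1-\lambda}\ge\min\{s,t\}$, the Chernoff information of two rows is at most $-\log\omega_W(x,x')$. By (21), some pair has overlap at least $\rho$.

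For equality, average $w_{\mathcal X}$ over all permutations of $\mathcal X$ to obtain $\bar w$. The channel $W(S|x)=\bar w(S)\mathbf 1\{x\in S\}$ is feasible by Lemma 3. For every $\lambda\in(0,1)$,

$$\sum_SW(S|x)^\lambda W(S|x')^{1-\lambda}=\sum_{S\supseteq\{x,x'\}}\bar w(S).$$

The right side is the same for all pairs. By (11), its sum over pairs is $(T_cb)(M)$, so it equals $\rho$. ∎

### B. When Adaptivity Is Needed

**Proposition 2.** *Fix $M\ge2$ and $1<c<2$, and let all factors equal $c$. Then $M-V_1(M)=\Theta((2-c)^n)$ as $n\to\infty$, while every non-adaptive mechanism satisfies*

$$M-e^{\mathscr L(P_{Y^n|X})}\ge(2-c)^{\kappa n},\qquad\kappa=\frac{1-\rho}{c-1}.\tag{22}$$

*Non-adaptive mechanisms attain (6) for every $n$ if and only if $c\le M/(M-1)$.*

*Proof:* Let $D_n(m)=m-V_1(m)$ for $n$ stages. Then $D_0(m)=(m-1)^+$ and $D_n=T_cD_{n-1}$. Hence $D_n(0)=D_n(1)=0$, $D_n(2)=(2-c)^n$, and $D_n$ is nondecreasing in $m$.

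For $m\ge3$, $D_n(m)$ is a fixed nonnegative combination of the values $D_{n-1}(j)$ with $j\le m$. The coefficient of $D_{n-1}(m)$ is $(m-c(m-1))^+<2-c$. Induction on $m$ gives $D_n(m)=O((2-c)^n)$, which proves the first claim.

For a non-adaptive mechanism $W=\prod_iW_i$ and any $x\ne x'$,

$$M-e^{\mathscr L(W)}=\sum_{y^n}\Big(\sum_zW(y^n|z)-\max_zW(y^n|z)\Big)\ge\omega_W(x,x')\ge\prod_i\omega_{W_i}(x,x').$$

Each overlap $\omega_{W_i}(x,x')=2-\sum_y\max\{W_i(y|x),W_i(y|x')\}$ lies in $[2-c,1]$. On this interval, concavity gives $\log\omega\ge\frac{1-\omega}{c-1}\log(2-c)$. Taking logarithms, averaging over pairs, and applying (21) proves (22).

If $c\le M/(M-1)$, Corollary 1 supplies an optimal non-adaptive mechanism. Otherwise $q\le M-2$. The function $\eta(j)=j(2M-c(j+1))$ satisfies $\eta(j)-\eta(j-1)=2(M-cj)<0$ for $j>q$, so

$$\rho=\frac{\eta(q)}{M(M-1)}>\frac{\eta(M-1)}{M(M-1)}=2-c.$$

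Thus $\kappa<1$, and for all large $n$ the right side of (22) exceeds $M-V_1(M)$. ∎
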